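# A Short Convergence Proof for a Second Order Algorithm for MCP Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that every accumulation point of the active set algorithm of [1] is a stationary point of the MCP regularized problem. The proof rests on two observations. First, all explicitly defined components of the search direction are damped steps toward one continuous map. Second, the usual backward induction for the nonmonotone line search can be replaced by choosing the first maximizer among finitely many limit points. We assume that the loss is continuously differentiable and, as in [1], that the second order part of the direction satisfies uniform descent and size bounds. Neither a Lipschitz gradient nor a bounded level set is needed.

## I. INTRODUCTION

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+\sum_{i=1}^n r(x_i), \tag{1}
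$$

where $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$, and $r$ is the minimax concave penalty (MCP) of Zhang [12] with parameters $\lambda>0$ and $\theta>1$:

$$
r(t)=\begin{cases}\lambda|t|-t^2/(2\theta), & |t|\le\lambda\theta,\\ \theta\lambda^2/2, & |t|\ge\lambda\theta.\end{cases}
$$

The algorithm of [1] moves the large components of $x$ by a Newton-type step and the small components by explicit formulas. It then applies a nonmonotone line search. The main theorem of [1] states that all accumulation points of the iterates are stationary. Our aim is a simpler proof of this theorem.

### A. PREVIOUS WORKS

The proof in [1] is the only one we know for this algorithm. It divides the small components into five index sets, grouped into three cases, and checks descent and limiting stationarity case by case. For the fact that the steps tend to zero, it refers to the argument of Grippo, Lampariello and Lucidi [5]. A Lipschitz estimate for the gradient then completes the proof.

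The argument of [5] tracks an index $\ell(k)$ at which the largest recent objective value is attained. It proves by induction on $j$ that the steps at $\ell(k)-j$ vanish and that the objective values there have a common limit. It then transfers these conclusions to all indices. Dai [3] gave a different analysis for smooth objectives, which uses a Lipschitz gradient.

Recent analyses of nonsmooth problems retain the induction. Kanzow and Mehlitz [9] use it for objectives that are uniformly continuous on a level set. Liu, Mordukhovich and Shen [10, Lemma 3.7] use it with a bounded level set. Jia and Wang [8, Proposition 4.1] localize it to bounded subsequences, for a proximal gradient method with a locally Lipschitz gradient and an objective bounded below. The last two papers allow certain discontinuous objectives, which we do not treat.

### B. OUR WORK

The simplification has two parts.

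1. We express the direction on all small components by the single identity (8). One computation then gives descent, and continuity gives limiting stationarity. No distinction between sign patterns is needed.
2. We pass to the limit in $M+1$ consecutive iterates, where $M$ is the memory of the line search, before looking for a maximizer (Lemma 4). This removes the indices $\ell(k)$, the induction on two coupled limits, and the need for uniform continuity.

The resulting proof invokes no convergence result from the literature. It works for every continuously differentiable $f$, provided that the second order part of the direction satisfies (6).

Several ingredients are known. Writing MCP as a difference of convex functions is standard [4]. The map $q$ below comes from the inner branches of the MCP thresholding rule [2]. The convexity estimate in Lemma 1 is of the type used by Tseng and Yun [11], and the mean value argument in Lemma 3 is classical (compare [9, Proposition 3.5]). Passing to a limiting trajectory is the idea of LaSalle's invariance principle, which was developed for delay equations in [7]. The equality argument that ends Lemma 4 is close to [10, Lemma 3.8], which treats reference values that are eventually constant. Our point is that, after passing to the limit, this easy case is the only one left.

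Section II recalls stationarity and two bounds on the penalty. Section III studies the direction. Section IV proves the theorem, and Section V concludes.

## II. STATIONARY POINTS AND BOUNDS ON THE PENALTY

Let $\|\cdot\|$ be the Euclidean norm and $\Pi$ the projection of $\mathbb R$ onto $[-\lambda,\lambda]$. Put $\kappa=1-1/\theta\in(0,1)$. Recall that $w\in\lambda\,\partial|t|$ means $|w|\le\lambda$ and $wt=\lambda|t|$.

A point $x$ is *stationary* for (1) if $0\in g_i(x)+\partial r(x_i)$ for all $i$. Explicitly, each $i$ must satisfy at least one of

$$
|x_i|\le\lambda\theta\quad\text{and}\quad x_i/\theta-g_i(x)\in\lambda\,\partial|x_i|, \tag{2a}
$$

$$
|x_i|\ge\lambda\theta\quad\text{and}\quad g_i(x)=0. \tag{2b}
$$

The two conditions agree when $|x_i|=\lambda\theta$.

The function $\lambda|t|-r(t)$ is convex, because its derivative $\Pi(t/\theta)$ is nondecreasing. Its tangent inequality gives, for every $s\in\mathbb R$,

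$$
r(t+s)-r(t)\le\lambda(|t+s|-|t|)-ts/\theta\qquad\text{if }|t|\le\lambda\theta. \tag{3}
$$

Since $\theta\lambda^2/2$ is the largest value of $r$, we also have

$$
r(t+s)-r(t)\le0\qquad\text{if }|t|\ge\lambda\theta. \tag{4}
$$

## III. ACTIVE SET ESTIMATE AND SEARCH DIRECTION

Following [1], let

$$
\mathcal Z(x)=\{i:|x_i|\le\lambda\theta\},\qquad \mathcal S(x)=\{i:|x_i|>\lambda\theta\}.
$$

We omit the argument $x$ when it is clear. Fix constants $c_1,c_2>0$. A vector $d$ is a *search direction at $x$* if, for $i\in\mathcal Z$,

$$
d_i=\begin{cases}-x_i, & |x_i-g_i|\le\lambda,\\ x_i/\theta-g_i-\lambda\operatorname{sgn}(x_i-g_i), & |x_i-g_i|>\lambda,\end{cases} \tag{5}
$$

and if its remaining components satisfy

$$
g_{\mathcal S}^Td_{\mathcal S}\le-c_1\|d_{\mathcal S}\|^2,\qquad \|g_{\mathcal S}\|\le c_2\|d_{\mathcal S}\|. \tag{6}
$$

In [1], $d_{\mathcal S}$ is computed by the truncated Newton method of [6]. Remark 1 matches (5) and (6) with the formulas of [1].

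Define the continuous functions

$$
v_i(x)=\Pi\big(x_i-g_i(x)\big),\qquad q_i(x)=\frac{x_i-g_i(x)-v_i(x)}{\kappa}.
$$

We have $|v_i|\le\lambda$, and $v_i=\lambda\operatorname{sgn}(q_i)$ whenever $q_i\ne0$. Together with the definition of $q_i$, this gives

$$
v_i\in\lambda\,\partial|q_i|,\qquad \kappa(q_i-x_i)=x_i/\theta-g_i-v_i. \tag{7}
$$

In the first line of (5) we have $q_i=0$, so $d_i=q_i-x_i$. In the second we have $v_i=\lambda\operatorname{sgn}(x_i-g_i)$, so $d_i=\kappa(q_i-x_i)$. Hence

$$
\boxed{\,d_i=\tau_i\,(q_i-x_i)\quad\text{with }\tau_i\in\{\kappa,1\},\qquad i\in\mathcal Z.\,} \tag{8}
$$

The proofs below use (5) only through this identity.

**Lemma 1:** Let $d$ be a search direction at $x$, and put $c=\min\{\kappa,c_1\}$. For every $\beta\in[0,1]$,

$$
\beta g(x)^Td+\sum_{i=1}^n\big(r(x_i+\beta d_i)-r(x_i)\big)\le-c\beta\|d\|^2.
$$

**Proof:** Let $i\in\mathcal Z$. By (8), $x_i+\beta d_i$ is the convex combination $(1-\beta\tau_i)x_i+\beta\tau_iq_i$. Since $v_i\in\lambda\,\partial|q_i|$,

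$$
\lambda(|x_i+\beta d_i|-|x_i|)\le\beta\tau_i\lambda(|q_i|-|x_i|)\le\beta\tau_iv_i(q_i-x_i)=\beta v_id_i.
$$

Now (3), (7) and (8) yield

$$
\beta g_id_i+r(x_i+\beta d_i)-r(x_i)\le\beta(g_i+v_i-x_i/\theta)d_i=-\frac{\beta\kappa}{\tau_i}d_i^2\le-\beta\kappa d_i^2.
$$

By (4) and (6), the indices in $\mathcal S$ together contribute at most $-c_1\beta\|d_{\mathcal S}\|^2$. Summing proves the claim. ∎

**Lemma 2:** Let $d^k$ be a search direction at $x^k$. If $x^k\to x^*$ and $d^k\to0$, then $x^*$ is stationary.

**Proof:** Fix $i$. Suppose that $i\in\mathcal Z(x^k)$ for infinitely many $k$. Then $|x_i^*|\le\lambda\theta$, and (8) gives $q_i(x^*)=x_i^*$ by continuity. Thus (7) at $x^*$ gives (2a).

Otherwise, $i\in\mathcal S(x^k)$ for all large $k$. Then $|x_i^*|\ge\lambda\theta$ and $|g_i(x^k)|\le c_2\|d^k\|\to0$, which gives (2b). ∎

## IV. THE ALGORITHM AND ITS GLOBAL CONVERGENCE

### A. THE ALGORITHM

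**Algorithm 1** (from [1], with the stopping test omitted).

*Step 0.* Choose $x^0\in\mathbb R^n$, an integer $M\ge1$ and $\eta,\delta\in(0,1)$. Let $k=0$.

*Step 1.* Compute a search direction $d^k$ at $x^k$ and the reference value

$$
R_k=\max\{\varphi(x^{k-j}):0\le j\le\min(k,M-1)\}.
$$

*Step 2.* Let $\beta_k$ be the first of the numbers $\beta=1,\eta,\eta^2,\dots$ for which

$$
\varphi(x^k+\beta d^k)\le R_k-\delta\|\beta d^k\|^2. \tag{9}
$$

*Step 3.* Put $x^{k+1}=x^k+\beta_kd^k$, increase $k$ by one, and return to Step 1.

**Lemma 3:** If $\beta\in(0,1]$ violates (9), then some $\xi$ on the segment $[x^k,x^k+\beta d^k]$ satisfies

$$
c\|d^k\|<\|g(\xi)-g(x^k)\|+\delta\|\beta d^k\|. \tag{10}
$$

Moreover, Step 2 ends after finitely many trials.

**Proof:** Since $R_k\ge\varphi(x^k)$, a violation of (9) implies $d^k\neq0$. With the mean value theorem for $f$ and Lemma 1, it also gives

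$$
-\delta\|\beta d^k\|^2<\varphi(x^k+\beta d^k)-\varphi(x^k)\le\beta\big(g(\xi)-g(x^k)\big)^Td^k-c\beta\|d^k\|^2.
$$

Apply the Cauchy–Schwarz inequality and divide by $\beta\|d^k\|$ to obtain (10). For fixed $k$, the right side of (10) tends to zero as $\beta\to0$. Hence all sufficiently small $\beta$ satisfy (9). ∎

### B. GLOBAL CONVERGENCE

**Lemma 4:** Let $\{x^k\}$ be generated by Algorithm 1. If $x^k\to x^*$ along an infinite index set $K$, then also $x^{k+1}\to x^*$ along $K$.

**Proof:** By (8) and (6), every search direction satisfies $\|d_{\mathcal Z}\|\le\|q(x)-x\|$ and $\|d_{\mathcal S}\|\le\|g(x)\|/c_1$. These bounds are continuous in $x$, so the successors of a bounded set of iterates form a bounded set. Thus $\{x^{k+j}\}_{k\in K}$ is bounded for each fixed $j\ge0$.

It therefore suffices to show that any accumulation point $y^1$ of $\{x^{k+1}\}_{k\in K}$ equals $y^0:=x^*$. Pass to a subsequence of $K$ along which

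$$
x^{k+j}\to y^j,\qquad j=0,1,\dots,M,
$$

for some points $y^2,\dots,y^M$.

By (9), $R_{k+1}\le\max\{R_k,\varphi(x^{k+1})\}=R_k$, so $R_k$ has a limit $R\ge-\infty$. Take limits in $R_{k+M}=\max_{1\le j\le M}\varphi(x^{k+j})$ and in (9) at iteration $k+j-1$. As $\varphi$ is continuous, we obtain

$$
R=\max_{1\le j\le M}\varphi(y^j),\qquad \varphi(y^j)\le R-\delta\|y^j-y^{j-1}\|^2\quad(1\le j\le M). \tag{11}
$$

In particular, $R$ is finite. Let $j$ be the first index in $\{1,\dots,M\}$ with $\varphi(y^j)=R$. Then (11) forces $y^{j-1}=y^j$, so $\varphi(y^{j-1})=R$ as well. By the choice of $j$, this is possible only if $j=1$. Hence $y^1=y^0$. ∎

**Theorem 1:** Let $f$ be continuously differentiable, and let the directions in Algorithm 1 satisfy (5) and (6) with fixed $c_1,c_2>0$. Then the algorithm is well defined, and every accumulation point of $\{x^k\}$ is a stationary point of (1). Moreover, $d^k\to0$ along every convergent subsequence of $\{x^k\}$.

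**Proof:** The algorithm is well defined by Lemma 3. Let $x^k\to x^*$ along $K$. Lemma 4 gives $\beta_kd^k\to0$ along $K$.

For each $k$, either $\beta_k=1$ and $d^k=\beta_kd^k$, or the trial value $\beta_k/\eta$ was rejected. In the latter case, (10) gives

$$
c\|d^k\|<\|g(\xi^k)-g(x^k)\|+\frac{\delta}{\eta}\|\beta_kd^k\|,\qquad \|\xi^k-x^k\|\le\frac1\eta\|\beta_kd^k\|.
$$

Since $g$ is continuous at $x^*$, it follows that $d^k\to0$ along $K$. By Lemma 2, $x^*$ is stationary. ∎

The conclusion $\beta_kd^k\to0$ of [1, Lemma 1] is now a consequence of the theorem when the level set is bounded.

**Corollary 1:** In the setting of Theorem 1, suppose that $\{x:\varphi(x)\le\varphi(x^0)\}$ is bounded. Then $\{x^k\}$ is bounded, $d^k\to0$, and the distance from $x^k$ to the set of stationary points tends to zero.

**Proof:** We have $\varphi(x^k)\le R_k\le R_0=\varphi(x^0)$, so the iterates are bounded. Every subsequence therefore has a convergent subsequence, to which Theorem 1 applies. ∎

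**Remark 1 (correspondence with [1]):** The copy of [1] available to us lacks Assumption 4.1, displays (16)–(19) and the formal statement of the convergence theorem. We took the statement from its Section I-B. We took the direction from the proofs of its Theorems 6 and 7 and Lemma 2, which use the standard MCP given above. Theorem 1 imposes on $f$ only the standing hypothesis of [1], so any further conditions on $f$ in Assumption 4.1 are unnecessary. The details match as follows.

* *Small components.* Let $i\in\mathcal Z$ and $u=x_i-g_i$. If $|u|\le\lambda$, then [1] sets $d_i=-x_i$. If $|u|>\lambda$, it sets $d_i=x_i/\theta-g_i-\lambda s$, where $s=\operatorname{sgn}(x_i)$ when $x_iu>0$ and $s=-\operatorname{sgn}(g_i)$ when $x_iu\le0$. In the last case $g_iu=x_iu-u^2<0$. So $s=\operatorname{sgn}(u)$ in both cases, as in (5).
* *Large components.* The first inequality in (6) is the bound used in the proof of [1, Theorem 7]. The second is the lower bound in [1, (20)]. The usual truncated Newton conditions $g_{\mathcal S}^Td_{\mathcal S}\le-a\|g_{\mathcal S}\|^2$ and $\|d_{\mathcal S}\|\le b\|g_{\mathcal S}\|$, with $a,b>0$, imply (6) with $c_1=a/b^2$ and $c_2=1/a$.
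* *Line search.* Condition (9) is the form used in the convergence proof of [1]. Display (25) of our copy has the decrease term $\delta\beta^2\|d^k\|^4$ instead, and the theorem holds for that rule too. That term is at least $\delta\|\beta d^k\|^4$, so (11) holds with exponent $4$. The last term of (10) gains the factor $\|d^k\|^2$, which is bounded along $K$. Nothing else changes.

## V. CONCLUSION

We have reproved the global convergence theorem of [1] for every continuously differentiable loss, under the direction conditions (5) and (6). Identity (8) replaces the case analysis of the active set direction, and the finite system (11) replaces the asymptotic induction for the line search. The proof of Lemma 4 uses only the decrease condition (9), continuity of the objective, and boundedness of the steps taken from bounded sets. It therefore applies to any method in $\mathbb R^n$ with these three properties.
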